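# BOOTSTRAP DISPERSION MATRICES IN HIGH DIMENSIONAL REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chatterjee and Bose (2000) gave a representation of the Uncorrelated Weights Bootstrap (UBS) variance of one least squares contrast when $p^2/n\to0$. We represent the whole UBS dispersion matrix in operator norm. The representation contains a rank one term that is negligible for each fixed contrast. Consider non-random designs with leverages $O(p/n)$, independent heteroscedastic sub-Gaussian errors, and i.i.d., multinomial or proportional subsampling weights with four moments. The UBS matrix is consistent in all directions at once, throughout this class, if and only if $p=o(n^{2/3})$. Centring at the bootstrap mean removes the rank one term. For weights with exponential tails, the centred matrix is consistent throughout the class if and only if $p\log p=o(n)$, and it then attains the minimax rate $\{p\log(2p)/n\}^{1/2}$. If the errors have only $q\ge4$ moments, the further condition $p=o(n^{1-2/q})$ is necessary and sufficient in both statements. For a single contrast and exchangeable UBS weights we reduce the relative remainder from $p^2/n$ to $p/n$, provided ill-conditioned resamples are sufficiently rare.

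*Key words and phrases:* Bootstrap, dimension asymptotics, Efron–Stein inequality, leverage, minimax rate, operator norm.

## 1. Introduction

The bootstrap of Efron (1979) and the Bayesian bootstrap of Rubin (1981) both recompute an estimate after giving each observation a random weight. In regression the spread of the recomputed estimates is summarised by a dispersion matrix. This matrix is inverted to form Wald statistics, its eigenvectors are inspected, and it supplies standard errors for contrasts suggested by the data. Such uses call for accuracy in all directions at once. We determine how many parameters this allows.

The model is

$$y=X\beta+e,\tag{1.1}$$

where $X$ is a non-random $n\times p$ matrix of rank $p$, $n\ge4$, $Ee_i=0$ and $Ee_i^2=\tau_i^2$. All of these may change with $n$. The least squares estimate is $\hat\beta$, its dispersion matrix is $V_n$, and the residual vector is $\hat e$. Put $U=X(X^TX)^{-1/2}$, with rows $u_i^T$, and $H=UU^T$. The leverages are $h_i=\|u_i\|^2$, and $h=\max_ih_i\ge p/n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We use $K\ge1$ for a fixed bound in the assumptions, and $C$ for constants depending only on $K$ and on the exponent $q$ below.

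For a $p\times p$ matrix $V$ write $\bar V=(X^TX)^{1/2}V(X^TX)^{1/2}$, and let

$$\Sigma=\sum_i\tau_i^2u_iu_i^T,\qquad S=\sum_ie_i^2u_iu_i^T.\tag{1.2}$$

With uncorrelated errors, $\bar V_n=\Sigma$. An estimator $V$ is called *uniformly consistent* if $\|\bar V-\Sigma\|\to0$ in probability. When the $\tau_i^2$ are bounded away from zero and infinity, this is the same as

$$\sup_{\xi\ne0}\Big|\frac{\xi^TV\xi}{\xi^TV_n\xi}-1\Big|\to0\quad\text{in probability}.$$

Three sets of conditions on the errors are used.

**Model A.** (Light tails) The errors are independent and $E\exp(e_i^2/K)\le2$. Here we put $M_n=1$.

**Model B.** (Finitely many moments) The errors are independent and $E|e_i|^q\le K$ for a fixed $q\ge4$. Here we put $M_n=n^{2/q}$.

**Model C.** (Uncorrelated errors) $Ee_i^4\le K$ and, for distinct indices, $Ee_ie_j=0$, $|Ee_i^2e_je_k|\le K/n$ and $|Ee_ie_je_ke_l|\le K/n^2$.

For fixed $p$, resampling estimates of $V_n$ were studied by Liu and Singh (1992) and Gonçalves and White (2005). Mammen (1993) treated the bootstrap distribution of a contrast with growing $p$. The work closest to ours is Chatterjee and Bose (2000). They assume Model C, design conditions that give $h=O(p/n)$, and $p^2/n\to0$. Their Theorem 3.1 says that, in any one direction, the UBS matrix agrees with $S$ up to a relative error $O_P(p^2/n)$.

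Later work has largely kept to a fixed number of contrasts. Cattaneo, Jansson and Newey (2018) analysed and corrected the sandwich estimator with many covariates. El Karoui and Purdom (2018) showed that the paired bootstrap variance is distorted when $p/n$ has a positive limit; see Clarté et al. (2024) and Liang and Ma (2026) for that regime. Kuchibhotla, Rinaldo and Wasserman (2020) proved operator norm consistency of the sandwich estimator, with $p=o(n^{1/2})$ in the most favourable case. Chang, Kuchibhotla and Rinaldo (2023) went beyond that range for inference on one contrast. These last two papers treat misspecified models with random regressors, so their setting and ours are not nested.

Our main result represents the UBS matrix in operator norm. It yields necessary and sufficient growth conditions on $p$, and shows that the centred version is minimax rate optimal in Model A. We are not aware of earlier results of this kind for a resampling dispersion matrix in regression. We also sharpen the theorem of Chatterjee and Bose for a single contrast. Regressors that depend on past errors are not treated.

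## 2. The Resampling Scheme

Let $w=(w_1,\ldots,w_n)$ be non-negative weights, independent of the data. The suffix B marks operations with respect to the resampling. We always assume

$$E_Bw_i=1,\qquad \mathrm{Var}_Bw_i=\sigma_n^2\in[1/K,K],\qquad \mathrm{Corr}_B(w_i,w_j)=c_{11}\ (i\ne j),\qquad |c_{11}|\le K/n.\tag{2.1}$$

For $z\in[0,\infty)^n$ let $G(z)=\sum_iz_iu_iu_i^T$. Fix a Borel set $\mathcal W$ of well-conditioned weight vectors, meaning that

$$\lambda_{\min}(G(z))\ge1/K\quad\text{for all }z\in\mathcal W.\tag{2.2}$$

This is inequality (5.5) of Chatterjee and Bose (2000), which we assume directly. As in that paper, $\hat\beta_B$ is the weighted least squares estimate if $w\in\mathcal W$, and is $\hat\beta$ otherwise. Their estimator and its centred version are

$$V_{\rm UBS}=\sigma_n^{-2}E_B(\hat\beta_B-\hat\beta)(\hat\beta_B-\hat\beta)^T,\qquad V_{\rm C}=\sigma_n^{-2}\mathrm{Cov}_B(\hat\beta_B).$$

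Write $\pi_n=P_B(w\notin\mathcal W)$ and $\omega_n=(E_B\max_iw_i^2)^{1/2}$. Bounded fourth moments give $\omega_n=O(n^{1/4})$, and a bounded exponential moment gives $\omega_n=O(\log n)$.

In the UBS class, the mixed moments of the variables $(w_i-1)/\sigma_n$ at distinct indices, up to total order four, depend only on the powers. They are written $c_{21}$, $c_{211}$ and so on. Of the further conditions defining the class we need only

$$c_4\le K,\qquad |c_{21}|+|c_{211}|\le K/n,\qquad |c_{1111}|\le K/n^2.\tag{2.3}$$

For the operator norm we use an inequality of Efron–Stein type in place of (2.3). Call a scheme *regular* if there are a constant $\gamma\in(0,1]$ and random vectors $v,\delta\in[0,\infty)^n$, independent of the data and with $v\le w$ coordinatewise, that have the following properties. Let $\mathbf 1_i$ be the $i$th coordinate vector, and put

$$\nabla_iF=F(v+\delta_i\mathbf 1_i)-F(v),\qquad\phi_i=\gamma E_B(\delta_i^2\mid v).$$

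For all Borel $F$ with $E_BF(w)^2<\infty$, and all unit vectors $\alpha\in\mathbb R^n$, we require

$$\mathrm{Var}_BF(w)\le\gamma\sum_iE_B(\nabla_iF)^2,\tag{2.4}$$

$$E_B(\delta_i^4\mid v)\le K,\qquad|E_B\phi_i-\sigma_n^2|\le K/n,\qquad E_B\Big\{\sum_i\alpha_i(\phi_i-\sigma_n^2)\Big\}^2\le K,\tag{2.5}$$

$$|E_Bv_i-1|\le K/n,\qquad E_B\Big\{\sum_i\alpha_i(z_i-1)\Big\}^4\le K\quad\text{for }z=v\text{ and }z=w,\tag{2.6}$$

$$\mathcal W\text{ is closed under increasing a coordinate},\qquad P_B(v\notin\mathcal W)\le Kn^{-7}.\tag{2.7}$$

The following three schemes, each used with $\mathcal W=\{z:\lambda_{\min}(G(z))\ge1/4\}$, are called *standard*.

(a) I.i.d. weights from a fixed non-degenerate law with mean one and finite fourth moment. Exponential weights give the Bayesian bootstrap, since normalising the weights does not change a weighted least squares estimate.

(b) $Multinomial(n;1/n,\ldots,1/n)$ weights, that is, the paired bootstrap.

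(c) The delete-$d$ jackknife with $d/n$ bounded away from $0$ and $1$. A uniformly chosen set of $n-d$ observations receives weight $n/(n-d)$, and the others receive weight zero.

Proposition 3.1 shows that these are regular when $h\log n$ is small. No condition on submatrices of $X$ is needed.

## 3. Main Results

Let

$$b=\sigma_n^{-1}(X^TX)^{1/2}(E_B\hat\beta_B-\hat\beta),\qquad b_0=\sum_ih_i\hat e_iu_i.$$

**Theorem 3.1.** *Assume Model A or Model B, a regular scheme, and $h(\log n+M_n)\le K$. Then*

$$\bar V_{\rm UBS}-\Sigma=(S-\Sigma)+bb^T+R_n,\qquad\bar V_{\rm C}-\Sigma=(S-\Sigma)+R_n,\tag{3.1}$$

*where*

$$E\|S-\Sigma\|\le C\{(h\log2p)^{1/2}+hM_n\},\tag{3.2}$$

$$E\|R_n\|\le C\rho_n,\qquad\rho_n=h\log n+hM_n\{(h\log n)^{1/2}+h\omega_n\log n\},\tag{3.3}$$

$$E\|b+\sigma_nb_0\|^2\le Cph^3.\tag{3.4}$$

In Model A with $h=O(p/n)$ and $\omega_n=O(\log n)$, the remainder is $O_P(pn^{-1}\log n)$ in all directions simultaneously.

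The vector $b_0$ is the classical jackknife bias term (Hinkley (1977)). Up to sign and scale it is also the bias estimate of Chang, Kuchibhotla and Rinaldo (2023); see Niu et al. (2026) for the bias of subsampled least squares. What matters here is its effect on the spectrum. The proof of (3.4) shows that $E(c^Tb)^2\le Ch^2$ for each fixed unit vector $c$, but $\|b\|^2$ can be $p$ times as large. Indeed, with $D=\mathrm{diag}(h_i)$, let

$$J_n=\mathrm{tr}\{U^TD(I-H)DU\}=\tfrac12\sum_{i,j}H_{ij}^2(h_i-h_j)^2\le ph^2.\tag{3.5}$$

Then $J_n\min_i\tau_i^2\le E\|b_0\|^2\le J_n\max_i\tau_i^2$ and $E\|b_0\|^4\le CJ_n^2$.

This gives a criterion that can be checked from the design. In the setting of Theorem 3.1, suppose $\min_i\tau_i^2\ge1/K$ and $\rho_n+hM_n+ph^3\to0$. By the theorem and the Paley–Zygmund inequality, $V_{\rm UBS}$ is uniformly consistent if and only if $J_n\to0$.

The centred estimator has no such term, and its rate cannot be improved.

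**Theorem 3.2.** *Let $p\le n/2$ and $r_n=\{p\log(2p)/n\}^{1/2}$.*

(i) *Assume Model A, $h=O(p/n)$, $r_n\to0$, and a standard scheme with $\omega_n=O(\log n)$. Then $E\|\bar V_{\rm C}-\Sigma\|=O(r_n)$.*

(ii) *There is a design with $h\le2p/n$ such that, for every estimator $V$, some independent normal errors with variances in $[1,3/2]$ give*

$$P\{\|\bar V-\Sigma\|\ge\tfrac14\min(1,r_n)\}\ge\tfrac14.$$

**Theorem 3.3.** *Fix a sequence $p=p_n\le n/2$ and a standard scheme. For $V_{\rm C}$ assume also that $\omega_n=O(\log n)$. The estimator is uniformly consistent for all designs with $h=O(p/n)$, and all errors in the stated model, if and only if the corresponding condition below holds.*

| | Model A | Model B |
|---|---|---|
| $V_{\rm UBS}$ | $p=o(n^{2/3})$ | $p=o(\min\{n^{2/3},n^{1-2/q}\})$ |
| $V_{\rm C}$ | $p\log p=o(n)$ | $p=o(n^{1-2/q})$ |

For $q=4$ both entries in the last column read $p^2/n\to0$. Thus, with independent errors having four moments, the growth condition of Chatterjee and Bose (2000) is exactly the condition for consistency in all directions. For one direction much less is needed.

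**Theorem 3.4.** *Assume Model C and* (2.1)–(2.3). *For all $n$ and $p$,*

$$\sup_{\|c\|=1}E|c^T(\bar V_{\rm UBS}-S)c|\le C(h\lambda_n+\pi_n^{1/2}),\tag{3.6}$$

*with $\lambda_n=\min(p,\omega_n)$. One may take $\lambda_n=1$ if the weights are exchangeable and either $\mathcal W$ is permutation invariant or $\pi_n\le Kn^{-2}$.*

Take the design conditions of Chatterjee and Bose (2000), and suppose $\pi_n=O(p^2/n^2)$. Then (3.6) replaces the remainder $O_P(pn^{-1/2})$ in their equation (3.1) by $O_P(\lambda_nn^{-1/2})$, without the assumption $p^2/n\to0$. They ask only that $\pi_n=O(p^2/n)$, but in their examples $\pi_n$ is zero or exponentially small.

**Proposition 3.1.** *For each standard scheme there are constants $\epsilon>0$ and $K$ such that the scheme is regular for every design with $h\log n\le\epsilon$.*

## 4. Some Examples

Two designs account for all the lower bounds. In each, the columns have disjoint supports and unused rows are zero. After multiplication by $p^{1/2}$, both satisfy design conditions (1.4) and (1.5) of Chatterjee and Bose (2000). In this section the errors are independent $N(0,1)$.

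**Example 1.** (One-way layout) Each column has $m=\lfloor n/p\rfloor$ entries equal to one, so $h=1/m\le2p/n$. Let $\bar e_j$ be the mean error in group $j$. Then $S_{jj}$ is $\bar e_j^2$ plus a function of $\hat e$, while $V_{\rm UBS}$ and $V_{\rm C}$ are functions of $\hat e$. The variables $m\bar e_j^2$ are independent $\chi_1^2$, and are independent of $\hat e$. Hence the order $h$ in (3.6) cannot be reduced.

For large $p$ and every real $t$,

$$P(|\chi_1^2-t|\ge\tfrac12\log p)\ge P(\chi_1^2\ge\tfrac32\log p),$$

and $p$ times the right side tends to infinity. So if $p\to\infty$, then $\|R_n\|\ge\frac12h\log p$ with probability tending to one. The term $h\log n$ in (3.3) is therefore of the right order when $p$ grows like a power of $n$.

**Example 2.** (Unequal leverages) Each column has $m=\lfloor n/(2p)\rfloor$ entries equal to one and $m$ entries equal to two. The non-zero leverages are $1/(5m)$ and $4/(5m)$. The coordinates of $b_0$ are independent centred normal variables with variance

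$$\frac{65}{125m^2}-\Big(\frac{17}{25m}\Big)^2=\frac{36}{625m^2}.$$

Thus $J_n=36p/(625m^2)$, which is of exact order $p^3/n^2$. If $p\to\infty$ and $p\log n=o(n)$, then $ph^3=o(J_n)$, and (3.4) gives, for every standard scheme,

$$\|b\|^2=\sigma_n^2J_n\{1+o_P(1)\}.\tag{4.1}$$

## 5. Proofs

We drop the suffix $n$ from $\sigma_n,\omega_n,\pi_n$ and $M_n$, and put $\ell=\log n$. Define

$$\theta(z)=G(z)^{-1}\sum_iz_iu_ie_i\quad(z\in\mathcal W),\qquad\theta(z)=U^Te\quad(z\notin\mathcal W).$$

Then $\theta(w)=(X^TX)^{1/2}(\hat\beta_B-\beta)$. For a unit vector $c$ put $a=Uc$, so that $\|a\|=1$ and $a_i^2\le h$. With $B=G-I$ we have, on $\mathcal W$,

$$G^{-1}-I=-G^{-1}B=-B+BG^{-1}B.\tag{5.1}$$

Put $g=(G^{-1}-I)c$ on $\mathcal W$ and $g=0$ elsewhere, and let $d_i=u_i^Tg$. Note that $\sum_id_i^2=\|g\|^2$.

We use three known matrix inequalities.

- If $\xi_i$ are independent and centred, with $E|\xi_i|^k\le Ck!\,t^{k-2}$ for all $k\ge2$, then integrating Theorem 6.2 of Tropp (2012) gives
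$$E\Big\|\sum_i\xi_iu_iu_i^T\Big\|\le C\{(h\log2p)^{1/2}+th\log2p\}.\tag{5.2}$$
- For symmetric $p\times p$ matrices $A_i$ and independent random signs $\varepsilon_i$, Theorem 4.1.1 of Tropp (2015) gives
$$E\Big\|\sum_i\varepsilon_iA_i\Big\|\le(2\log2p)^{1/2}\Big\|\sum_iA_i^2\Big\|^{1/2}.\tag{5.3}$$
- Let $Y$ be a sum of independent non-negative definite $p\times p$ matrices of norm at most $t$, and let $\nu=\lambda_{\min}(EY)$. Theorem 5.1.1 of Tropp (2015) gives, for every $s>0$,
$$E\|Y\|\le(e^s\|EY\|+t\log p)/s,\qquad P\{\lambda_{\min}(Y)\le\nu/2\}\le pe^{-\nu/(8t)}.\tag{5.4}$$

We also need a maximal inequality. Put $\check e_k=1$ in Model A and $\check e_k=|e_k|$ in Model B. For non-random elements $\psi_{ik}$, $i,k\le n$, of a Hilbert space, and $r=2,4$,

$$E\max_i\Big\|\sum_ke_k\psi_{ik}\Big\|^r\le C\ell^{r/2}E\max_i\Big(\sum_k\check e_k^2\|\psi_{ik}\|^2\Big)^{r/2}.\tag{5.5}$$

In Model A each coordinate of the sum is sub-Gaussian. By the triangle inequality, its squared norm has sub-exponential norm at most $C\sum_k\|\psi_{ik}\|^2$, and a union bound gives (5.5). In Model B, symmetrise and apply the same argument to the random signs.

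**Lemma 5.1.** *Let $z$ be a non-negative random vector with $E_B\max_iz_i^2\le\omega^2$ and $E_B\{\sum_i\alpha_i(z_i-1)\}^4\le C\|\alpha\|^4$ for all $\alpha$. With $B$, $g$ and $d_i$ evaluated at $z$,*

$$E_B\|Bc\|^4+E_B\|g\|^4\le Ch^2,\qquad E_B\sum_iz_i^2d_i^2\le Ch\omega.$$

**Proof of Lemma 5.1.** For non-random vectors $s_i$, Minkowski's inequality over the coordinates gives

$$E_B\Big\|\sum_i(z_i-1)s_i\Big\|^4\le C\Big(\sum_i\|s_i\|^2\Big)^2.\tag{5.6}$$

Taking $s_i=a_iu_i$ bounds $Bc$. By (2.2) and (5.1), $\|g\|\le K\|Bc\|$. On $\mathcal W$ we also have $\sum_iz_id_i^2=c^TBG^{-1}Bc\le K\|Bc\|^2$. Multiply by $\max_iz_i$ and use the Cauchy–Schwarz inequality. $\square$

The next lemma is the main step, and it holds for every value of $e$. The idea is that (2.4) is nearly an equality for linear functions, so it gives a two-sided approximation for functions close to linear. With $G=G(v)$, put $\psi_{ik}=v_ku_i^TG^{-1}u_k$ if $v\in\mathcal W$, and $\psi_{ik}=0$ otherwise. Let $f_i=\sum_k\psi_{ik}e_k$ and

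$$\mu=\Big\|\sum_ie_i^4u_iu_i^T\Big\|^{1/2},\qquad\Phi=\max_iE_Bf_i^2,\qquad\Psi=(E_B\max_if_i^4)^{1/2},\qquad\Gamma=\sum_ie_iE_B(\phi_if_i)u_iu_i^T.$$

By the Cauchy–Schwarz inequality, $\|S\|\le\mu$.

**Lemma 5.2.** *For a regular scheme and every $e\in\mathbb R^n$,*

$$\|\bar V_{\rm C}-S\|\le C\{h\mu+\Phi+h\Psi+\|\Gamma\|+n^{-1}\|U^Te\|^2+n^{-2}\|e\|^2\}.$$

**Proof of Lemma 5.2.** Fix a unit vector $c$. Let $F(z)=c^T\theta(z)$, $L(z)=\sum_iz_ia_ie_i$ and $R=F-L$. On the span of $F$ and $L$ define

$$\mathcal D(F_1,F_2)=\gamma\sum_iE_B(\nabla_iF_1\nabla_iF_2),\qquad\mathcal N(F_1,F_2)=\mathcal D(F_1,F_2)-\mathrm{Cov}_B(F_1(w),F_2(w)).$$

These forms are finite, because

$$|F(z)|+|L(z)|\le C(1+\max_iz_i)\|e\|.\tag{5.7}$$

By (2.4), $\mathcal N$ is non-negative definite. Hence $0\le\mathcal N(F,F)\le2\mathcal N(L,L)+2\mathcal D(R,R)$, and

$$|\mathrm{Var}_BF(w)-\mathcal D(L,L)|\le2|\mathcal D(L,R)|+3\mathcal D(R,R)+2\mathcal N(L,L).\tag{5.8}$$

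Now $\mathcal D(L,L)=\sum_ia_i^2e_i^2E_B\phi_i$, and

$$\mathrm{Var}_BL(w)=\sigma^2(1-c_{11})c^TSc+\sigma^2c_{11}(a^Te)^2.\tag{5.9}$$

So (2.1) and (2.5) give

$$|\mathcal D(L,L)-\sigma^2c^TSc|+\mathcal N(L,L)\le C(\mu+\|U^Te\|^2)/n.$$

It remains to bound $\mathcal D(R,R)$ and $\mathcal D(L,R)$. Since $E_B\max_iv_i^4\le Cn$, (2.7) and (5.7) show that the event $v\notin\mathcal W$ contributes at most $Cn\cdot n^{1/2}\cdot n^{-7/2}\|e\|^2=Cn^{-2}\|e\|^2$ to either.

Suppose $v\in\mathcal W$, and evaluate $G$, $B$, $g$ and $d_i$ at $v$. Then $v+\delta_i\mathbf 1_i\in\mathcal W$, and the Sherman–Morrison formula gives

$$\nabla_iF=\delta_it_i(a_i+d_i)(e_i-f_i),\qquad t_i=(1+\delta_iu_i^TG^{-1}u_i)^{-1}.$$

Therefore

$$\nabla_iR=\delta_i\{t_i\zeta_i-(1-t_i)a_ie_i\},\qquad\zeta_i=d_ie_i-a_if_i-d_if_i,$$

where $0\le1-t_i\le\min(1,Kh\delta_i)$. Since $\sum_id_i^2e_i^2=g^TSg$, Lemma 5.1 yields

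$$Z:=E_B\sum_i(d_i^2e_i^2+a_i^2f_i^2+d_i^2f_i^2)\le C(h\mu+\Phi+h\Psi).$$

Condition on $v$ and use (2.5). The contribution of $v\in\mathcal W$ to $\mathcal D(R,R)$ is at most $C(Z+h^2\mu)$. Its contribution to $\mathcal D(L,R)$ differs by at most $Ch(\mu+Z)$ from

$$\sum_ia_ie_iE_B(\phi_i\zeta_i)=\sum_ia_ie_i^2E_B(\phi_id_i)-c^T\Gamma c-E_B\sum_i\phi_i(a_if_i)(d_ie_i).$$

The last term is at most $CZ$ in absolute value, as $0\le\phi_i\le C$. The first term equals

$$\sigma^2(Sc)^TE_Bg+E_B\Big\{g^T\sum_i(\phi_i-\sigma^2)a_ie_i^2u_i\Big\}.\tag{5.10}$$

By (5.1),

$$g=-Bc+Bc\,I_{\mathcal W^c}+BG^{-1}Bc\,I_{\mathcal W}.\tag{5.11}$$

By (2.6), (2.7) and Lemma 5.1, the means of these three terms have norms at most $K/n$, $Cn^{-7/2}$ and $Ch$. So the first part of (5.10) is at most $Ch\mu$ in absolute value. By (2.5) and Lemma 5.1, the second is at most $Ch^{1/2}(\sum_ia_i^2e_i^4h_i)^{1/2}\le Ch\mu$.

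Insert these bounds in (5.8), note that $\mathrm{Var}_BF(w)=\sigma^2c^T\bar V_{\rm C}c$, and take the supremum over $c$. $\square$

**Proof of Theorem 3.1.** Put $R_n=\bar V_{\rm C}-S$. Then (3.1) holds, because $\bar V_{\rm UBS}=\bar V_{\rm C}+bb^T$. We check the three bounds in turn.

**Proof of (3.2).** In Model A, apply (5.2) with $\xi_i=e_i^2-\tau_i^2$ and $t=C$.

In Model B, let $t=M/\log3p$. Split each $e_i^2$ according as it lies in $[0,t]$, $(t,M]$ or $(M,\infty)$, and write $S=S_1+S_2+S_3$ correspondingly. By (5.2),

$$E\|S_1-ES_1\|\le C\{(h\log2p)^{1/2}+hM\}.$$

Next, $P(e_i^2>t)\le K(\log3p)^{q/2}/n$. Using (5.4) with $s=\frac12\log3p$,

$$E\|S_2\|\le M\,E\Big\|\sum_iI(e_i^2>t)u_iu_i^T\Big\|\le CM\{p^{1/2}(\log3p)^{q/2}/n+h\}\le ChM.$$

Finally, $E\|S_3\|\le h\sum_iEe_i^2I(e_i^2>M)\le hnKM^{1-q/2}=KhM$. Since $\|ES_j\|\le E\|S_j\|$, this proves (3.2). In particular, $E\|S\|\le C$ in both models.

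**Proof of (3.3).** We take expectations in Lemma 5.2. The last two terms there have mean at most $Cp/n\le Ch$.

In Model A, $\mu^2\le\|S\|\max_ie_i^2$, so $E\mu\le C\ell^{1/2}$. In Model B,

$$\mu\le\Big\|\sum_ie_i^4I(e_i^2\le M)u_iu_i^T\Big\|^{1/2}+h^{1/2}\sum_ie_i^2I(e_i^2>M),$$

and (5.4) with $s=1$ gives $E\mu\le C\{1+M(h\ell)^{1/2}\}$. In both cases $hE\mu\le C\rho_n$.

Write $\psi_{ik}=v_kH_{ik}I_{\mathcal W}+\psi_{ik}'$. Lemma 5.1, with $c$ proportional to $u_i$, gives $E_B\sum_k\psi_{ik}'^2\le Ch^2\omega$. Also $E\max_k\check e_k^4\le CM^2$. Hence

$$E\max_i\sum_k\check e_k^2E_B\psi_{ik}^2\le Ch\,E\Big\|\sum_k\check e_k^2u_ku_k^T\Big\|+Ch^2\omega M\le Ch(1+h\omega M).\tag{5.12}$$

Applying (5.5) in the Hilbert space $L^2(P_B)$ gives $E\Phi\le Ch\ell(1+h\omega M)\le C\rho_n$.

On $\mathcal W$ we have $\sum_k\psi_{ik}^2\le(\max_kv_k)u_i^TG^{-1}u_i\le Kh\max_kv_k$. Apply (5.5) with $r=4$ for fixed $v$, and then integrate over $v$. This gives $E\Psi\le Ch\ell\omega M$, so $hE\Psi\le C\rho_n$.

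Lastly, $\Gamma=\sum_{i,k}\kappa_{ik}e_ie_ku_iu_i^T$ with $\kappa_{ik}=E_B(\phi_i\psi_{ik})$. Since $|\kappa_{ii}|\le Ch$, the part with $i=k$ has norm at most $Ch\|S\|$. For the other part put $\eta_i=\sum_{k\ne i}\kappa_{ik}e_k$. As $\kappa_{ik}^2\le CE_B\psi_{ik}^2$, (5.5) and (5.12) give

$$E\max_i\eta_i^2\le Ch\ell(1+h\omega M).$$

Let $e'$ be an independent copy of $e$. By the decoupling inequality (de la Peña and Giné (1999), Theorem 3.1.1), the expected norm of the part with $i\ne k$ is at most $CE\|\sum_ie_i'\eta_iu_iu_i^T\|$. Symmetrising $e'$ and using (5.3), we bound this by

$$C(h\ell)^{1/2}(E\max_i\eta_i^2)^{1/2}(E\|S\|)^{1/2}\le C\rho_n.$$

**Proof of (3.4).** Let $r$ be a unit vector with $U^Tr=0$. Put $s(z)=\sum_i(z_i-1)r_iu_i$ and $Y(z)=B(z)s(z)$. By (5.6), $E_B\|s(z)\|^2\le Ch$ for $z=v,w$. By (2.1),

$$E_Bs(w)=0,\qquad E_BY(w)=\sigma^2(1-c_{11})U^TDr,$$

and $\|U^TDr\|\le h$. Further,

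$$\nabla_iY=\delta_i\{u_iu_i^Ts(v)+r_iB(v)u_i\}+\delta_i^2h_ir_iu_i.$$

Apply (2.4) to each coordinate of $Y$ and use Lemma 5.1. This gives

$$E_B\|Y(w)\|^2\le Ch^2+C\Big\{hE_B\|s(v)\|^2+\sum_ir_i^2E_B\|B(v)u_i\|^2+h^3\Big\}\le Ch^2.$$

From here on evaluate everything at $w$. On $\mathcal W$, $G^{-1}s=s-Y+BG^{-1}Y$. For every unit vector $c$,

$$|E_B(c^TBG^{-1}YI_{\mathcal W})|\le K(E_B\|Bc\|^2\,E_B\|Y\|^2)^{1/2}\le Ch^{3/2}.$$

Also $\|E_B(s-Y)I_{\mathcal W^c}\|\le C(h\pi)^{1/2}$, and $\pi\le Kn^{-7}$ by (2.7) and $v\le w$. Therefore

$$\|E_B(G^{-1}sI_{\mathcal W})+\sigma^2U^TDr\|\le Ch^{3/2}.$$

Now $\theta(w)-U^Te=I_{\mathcal W}G^{-1}\sum_i(w_i-1)\hat e_iu_i$ and $U^T\hat e=0$. So $b+\sigma b_0=Ae$ for a non-random $p\times n$ matrix $A$ with $\|A\|\le Ch^{3/2}$. Thus $E\|Ae\|^2\le C\,\mathrm{tr}(AA^T)\le Cph^3$. The theorem is proved. $\square$

**Proof of Theorem 3.2.** (i) We have

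$$(p/n)\log n=(p/n)\log p+(p/n)\log(n/p)\le r_n^2+(p/n)^{1/2}.\tag{5.13}$$

So $h\ell=O(r_n)$, and Proposition 3.1 applies for large $n$. Since $h\omega=O(1)$, we have $\rho_n=O(h\ell)$. The claim follows from Theorem 3.1.

(ii) We use the usual comparison of one hypothesis with a mixture. Take the design of Example 1, $\beta=0$, and $t^2=\min\{1/4,\log(1+p)/m\}$ with $t>0$. Under $P_0$ all variances are one. Under $P_j$ the variances in group $j$ are $1+t$ and the others are one, so that $\|\Sigma-I\|=t$.

Under $P_0$ the likelihood ratios $dP_j/dP_0$ are independent, with mean one and second moment

$$(1-t^2)^{-m/2}\le e^{mt^2}\le1+p.$$

Their average therefore has variance at most one, and the total variation distance between $P_0$ and $p^{-1}\sum_{j\ge1}P_j$ is at most $1/2$. Consider the test that rejects $P_0$ when $\|\bar V-I\|\ge t/2$. Its two error probabilities sum to at least $1/2$. Hence $P_j(\|\bar V-\Sigma\|\ge t/2)\ge1/4$ for some $j\ge0$. Finally, $t/2\ge\frac14\min(1,r_n)$. $\square$

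**Proof of Theorem 3.3.** *Sufficiency.* Each of the four conditions implies $h\ell\to0$, by (5.13), and $hM\to0$. So Theorem 3.1 applies for large $n$, and the bound in (3.2) tends to zero.

In the first row, $h\omega\ell=O(n^{-1/12}\ell)$, so $\rho_n\to0$. Moreover $E\|b\|^2\le Cph^2\to0$ by (3.4) and (3.5). In the second row, $h^2M\omega\ell=O(h^2\ell^2M)$. This is $O((h\ell)^2)$ in Model A and $o(h\ell^2)=o(1)$ in Model B. So again $\rho_n\to0$.

*Necessity.* Normal errors belong to both models. By Theorem 3.2(ii), the condition $p\log p=o(n)$ is necessary for any estimator. Assume it from now on, so that the scheme is regular for large $n$.

Suppose $p^3/n^2\not\to0$, and take Example 2. Along a subsequence $J_n\to J\in(0,\infty]$, and (4.1) holds. If $J=\infty$, then $\|\bar V_{\rm UBS}\|\ge\|b\|^2\to\infty$ in probability. If $J<\infty$, then $p=O(n^{2/3})$ and $\rho_n\to0$, so

$$\|\bar V_{\rm UBS}-I\|=\sigma^2J+o_P(1).$$

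In neither case is $V_{\rm UBS}$ uniformly consistent.

Suppose next that $p/n^{1-2/q}\not\to0$, and take the design of Example 1. Along a subsequence, $m=O(n^{2/q})$, $m\to\infty$ and $p\to\infty$. Let the errors be i.i.d. and symmetric, with $e_i^2=4m$ with probability $1/n$ and $e_i^2=1$ otherwise. They satisfy Model B, and $\Sigma=\{1+o(1)\}I$.

With probability at least $1-e^{-1/2}$, some non-zero row has $e_i^2=4m$. Let $i$ be the first such row, and let $c$ be the coordinate vector of its group. The function $N(e)=c^T\bar V_{\rm C}c$ is a non-negative quadratic form in $e$. By the parallelogram law, $N(e)\ge4mN(\mathbf 1_i)$ for at least one of the two signs of $e_i$.

Now $mN(\mathbf 1_i)=\sigma^{-2}\mathrm{Var}_BY$, where $Y=w_i/\bar w$ on $\mathcal W$, $Y=1$ elsewhere, and $\bar w$ is the mean weight in the group. Since $\bar w\ge1/4$ on $\mathcal W$, (2.6) gives

$$E_B(Y-w_i)^2\le C(m^{-1}+\pi^{1/2})\to0.$$

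Thus $mN(\mathbf 1_i)\to1$ uniformly in $i$. With probability at least $(1-e^{-1/2})/2$ we therefore have $c^T\bar V_{\rm UBS}c\ge c^T\bar V_{\rm C}c\ge4-o(1)$. Neither estimator is uniformly consistent. $\square$

**Proof of Theorem 3.4.** Put $\tilde w_i=w_i-1$. We first check that Lemma 5.1 applies to $w$. By Hölder's inequality, $|c_{31}|$ and $c_{22}$ are at most $c_4$. Expansion and (2.3) then give $E_B(n^{-1}\sum_i\tilde w_i)^4\le Cn^{-2}$. Hölder's inequality applied to $E_B(\tilde w_1^3\,n^{-1}\sum_i\tilde w_i)$ now shows that $|c_{31}|\le Cn^{-1/2}$. Hence, for unit $\alpha$,

$$E_B(\alpha^T\tilde w)^4\le C(c_4+c_{22}+n^{1/2}|c_{31}|+n|c_{211}|+n^2|c_{1111}|)\le C.$$

Evaluate $G$, $B$, $g$ and $d_i$ at $w$, and let $Q=E_B\sum_kw_k^2d_k^2$. We have $c^T\{\theta(w)-U^Te\}=L_0I_{\mathcal W}+L_1$, where $L_0=\sum_k\tilde w_ka_ke_k$ and $L_1=\sum_kw_kd_ke_k$. Therefore

$$\sigma^2c^T\bar V_{\rm UBS}c=E_BL_0^2-E_B(L_0^2I_{\mathcal W^c})+E_BL_1^2+2\sum_{i,k}A_{ik}e_ie_k,\qquad A_{ik}=a_iE_B(\tilde w_iw_kd_k).$$

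By (5.9), the first term differs from $\sigma^2c^TSc$ by at most $C/n$ in mean absolute value. The second and third have mean absolute values at most $C\pi^{1/2}$ and $CQ$.

By (2.1) and duality, $\sum_i(E_B\tilde w_iY)^2\le CE_BY^2$ for every square integrable $Y$. So $\sum_{i,k}A_{ik}^2\le ChQ$. Sorting pairs of index pairs by the number of common indices, Model C gives

$$E\Big(\sum_{i\ne k}A_{ik}e_ie_k\Big)^2\le C\sum_{i,k}A_{ik}^2+\frac Cn\sum_i\Big\{\sum_k(|A_{ik}|+|A_{ki}|)\Big\}^2+\frac C{n^2}\Big(\sum_{i,k}|A_{ik}|\Big)^2\le ChQ.$$

For the diagonal, let $\chi_i=w_i\tilde w_i$, with average $\bar\chi$. For suitable non-random $\alpha_i=\pm a_i$,

$$\sum_i|A_{ii}|=E_B\Big\{g^T\sum_i\alpha_i(\chi_i-\bar\chi)u_i\Big\}+E_B(\bar\chi\,\alpha^TUg).$$

The second moment matrix of $(\chi_i-\bar\chi)_i$ is $E_B\chi_1^2-E_B\chi_1\chi_2$ times a projection, so its norm is at most $C$. By Lemma 5.1, the first term is at most $Ch$.

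For the second term use (5.11). Conditions (2.1) and (2.3) give $|E_B\bar\chi\tilde w_j|\le C/n$ and $E_B\bar\chi^2\le C$. By Hölder's inequality and Lemma 5.1, the three parts are at most $C/n$, $Ch^{1/2}\pi^{1/4}$ and $Ch$ in absolute value. Altogether,

$$E|c^T(\bar V_{\rm UBS}-S)c|\le C(h+Q+\pi^{1/2}).$$

Lemma 5.1 gives $Q\le Ch\omega$, and also $Q\le E_B(\|g\|^2\sum_kw_k^2h_k)\le Chp$. This proves the first assertion.

Now let the weights be exchangeable. Put $P_{ij}=u_i^TG^{-1}u_j$ on $\mathcal W$ and $P_{ij}=0$ elsewhere. Primes denote values after $w_i$ and $w_j$ are interchanged. Suppose $w,w'\in\mathcal W$ and $t=w_j-w_i>0$. The resolvent identity gives

$$d_i'=(1-tP_{ii}')d_i-tP_{ii}'a_i+tP_{ij}'(a_j+d_j).$$

Here $0\le tP_{ii}'\le w_i'P_{ii}'\le1$, $P_{ii}'\le Kh$ and $(a_j+d_j)^2\le K^2h$. By exchangeability,

$$\begin{aligned}E_Bw_i^2d_i^2&\le E_Bw_j^2d_i^2+E_B\{w_j^2d_i'^2I(w_j>w_i)\}\\&\le C\{E_Bw_j^2d_i^2+h^2a_i^2+hE_Bw_i^4P_{ij}^2\}+E_B\{w_j^2d_i'^2I(w\notin\mathcal W)\}.\end{aligned}$$

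The last term vanishes if $\mathcal W$ is permutation invariant. If instead $\pi\le Kn^{-2}$, it is at most $Ch/n$, because $d_i'^2\le Ch$. Average over $j$, sum over $i$, and use $\sum_jP_{ij}^2\le K^2h$. We obtain

$$Q\le CE_B\Big(\|g\|^2\,n^{-1}\sum_jw_j^2\Big)+Ch\le Ch.\qquad\square$$

**Proof of Proposition 3.1.** Conditions (2.1) and (2.2) are immediate. We verify (2.4)–(2.6) for each scheme, and then (2.7).

(a) Let $w'$ be an independent copy of $w$. Take $v=w$, $\delta_i=(w_i'-w_i)_+$ and $\gamma=1$. By symmetry between $w_i$ and $w_i'$, (2.4) is the Efron–Stein inequality (Efron and Stein (1981), Steele (1986)). We have $\delta_i\le w_i'$, and the $\phi_i$ are i.i.d. and bounded, with mean $\sigma^2$. This gives (2.5). Expanding the fourth power gives (2.6).

(b) Let $v$ count the first $n-1$ of the $n$ draws, and take $\delta_i=\gamma=1$. The Efron–Stein inequality for the draws gives

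$$\mathrm{Var}_BF(w)\le nE_B\mathrm{Var}_B\{F(w)\mid v\}\le nE_B\{F(w)-F(v)\}^2=\sum_iE_B(\nabla_iF)^2.$$

Also $\phi_i-\sigma^2=1-E_Bv_i=1/n$. Both $\alpha^Tw$ and $\alpha^Tv$ are sums of at most $n$ i.i.d. terms whose second and fourth moments are at most $1/n$. This gives (2.6).

(c) Put $k=n-d$. Obtain $v$ from $w$ by setting one of the $k$ positive weights, chosen at random, to zero. Take $\delta_i=(n/k)I(v_i=0)$ and $\gamma=k/n$. Then $\phi_i-\sigma^2=1-v_i$ and $E_Bv_i=1-1/k$.

By Theorem 4 of Hoeffding (1963), a convex function of a sum sampled without replacement has mean no larger than under sampling with replacement. So (2.6), and with it (2.5), follows as in (b).

Let $w^*$ result from $w$ by interchanging a random positive weight and a random zero weight. This is the Bernoulli–Laplace chain, whose spectral gap is $n/(kd)$ (Diaconis and Shahshahani (1987)). Hence

$$\mathrm{Var}_BF(w)\le\frac{kd}{2n}E_B\{F(w)-F(w^*)\}^2.$$

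The coordinatewise minimum of $w$ and $w^*$ may be taken as $v$. Given $v$, the two added indices form a uniformly chosen distinct pair among its $d+1$ zeros. The conditional mean of $\{F(w)-F(w^*)\}^2$ is therefore at most $(2/d)\sum_i(\nabla_iF)^2$. This proves (2.4).

The set $\mathcal W$ is closed under increasing a coordinate. In case (a), truncate the weights at $2E_Bw_1^2$; this only decreases $G(v)$, and the truncated weights have mean at least $1/2$. In case (b), write $G(v)$ as a sum over the draws. In both cases the summands have norm at most $Ch$, and the mean of the sum has smallest eigenvalue at least $1/2$. So (5.4) gives

$$P_B(v\notin\mathcal W)\le p\exp\{-1/(Ch)\}.$$

The tail bound in (5.4) also holds for sampling without replacement (Tropp (2011), Theorem 2.2), which covers case (c). The right side is at most $n^{-7}$ when $h\log n\le\epsilon$ and $\epsilon$ is small enough. $\square$
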